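# Regrouping the Data Stream: Sharp Equivalence of Learning Rate Decay and Batch Size Ramps

Claude

*Autonomous unpublished manuscript*

## Abstract

Growing the batch size instead of decaying the learning rate saves serial steps, provided the two choices reach the same risk. Meterez et al. (2025a) proved this up to a constant factor for SGD on Gaussian linear regression. Their theorem covers geometric schedules with learning rate at most $0.01/\mathrm{Tr}(H)$, and it assumes that the risk stays at the noise level.

We prove a sharp form of the equivalence for arbitrary schedules and spectra, with no assumption on the risk. Its error is governed by $a=\eta_{\max}\lambda_{\max}(H)$. Under a fourth-moment condition, we compare both the risks and the predictors of the two processes, up to the worst-case stability threshold. For Gaussian data, the unspecified constant and the $1.01$ learning rate factor of the earlier theorem both become $1+O(a)$, and this order is optimal in both places. We also prove the corresponding rule for normalized SGD, with the variance-dominance assumption replaced by an explicit condition on the inputs.

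## 1 Introduction

The duration of a training run depends mostly on its number of sequential updates. A common way to reduce this number is to enlarge the batch wherever a standard scheduler would lower the learning rate (Smith et al., 2018). For SGD, the usual rule preserves $\eta/B$ as a function of the data consumed. The Seesaw scheduler of Meterez et al. (2025a), designed for Adam, preserves $\eta/\sqrt B$.

Seesaw rests on the following result, their Theorem 1. Consider two geometric schedules for Gaussian linear regression with the same $\eta/B$ in every phase. Suppose that $\eta\le0.01/\mathrm{Tr}(H)$, and that both risks remain below $c\sigma^2$ after the first phase. Let $R$ be the excess risk of the process with the larger batches. Let $R'_s$ be that of the other process with its learning rates multiplied by $s$. Then

$$R'_{1.01}\lesssim_c R\lesssim_c R'_1, \tag{1}$$

and the proof gives constants linear in $c$.

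This leaves several gaps. The constants do not tend to one, so (1) does not explain why the loss curves overlap. The allowed learning rate does not grow with the batch size. The assumption on the risk excludes noiseless problems and the early part of training. We therefore ask: *how accurately, and up to which learning rates, does the ratio $\eta/B$ determine the outcome of SGD?*

### 1.1 Theoretical Contributions

The answer involves two numbers: $a=\lambda_{\max}\max_t\eta_t$, and $b$, which is of order $\mathrm{Tr}(H)\max_t(\eta_t/B_t)$. In the setting of (1), $a\le0.01$ and $b\le0.02$.

**Theorem (informal version of Theorems 1 and 2).** *Take any two schedules that apply the same $\eta/B$ to each sample.*

- *Under a fourth-moment condition, if $a+b<2$, then for a constant $s<1$ the risks differ by $O(a)R'_s$. The squared distance between the predictors is $O(a^2+ab)R'_s$.*
- *For Gaussian data with $a\le1/20$ and $b\le1/50$,*
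$$e^{-O(a)}R'_{1+a}\le R\le e^{O(a)}R'_{1/(1+a)}.$$
- *In the same setting, if the first process has the larger batches, then $R\le(17(1+\mathrm{SNR}))^{5a}R'_1$, where SNR is the initial signal-to-noise ratio.*

No constant depends on the dimension, spectrum, horizon or shape of the schedule. The first two statements also hold for every initialization and noise level, including zero noise. Proposition 1 shows that the threshold $a+b<2$ and the orders in $a$ cannot be improved. Theorem 3 treats normalized SGD.

## 2 Related Work

**Batch size scheduling.** Goyal et al. (2017) and Smith et al. (2018) studied linear scaling empirically. The closest theorem to ours is (1). Later analyses obtain rates under power-law assumptions. Wang et al. (2026) optimize the batch schedule in a continuous-time model, and Bordelon and Mori (2026) do so for random features. Chen et al. (2026) determine, up to constants, the risk of warmup–stable–decay SGD with arbitrary batch sizes, for Gaussian data with $\sigma^2\asymp1$. Colomban et al. (2026) derive exact asymptotics for features that decouple the eigendirections, and find that the tuned risk depends only on the number of samples. Our comparison holds at every finite horizon and needs neither power laws nor decoupling.

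**SGD for linear regression.** Jain et al. (2018) identified how the admissible learning rate grows with the batch size, and Zhang et al. (2024) analyzed the critical batch size under averaging. Our moment condition is a variant of those in Zou et al. (2021) and Wu et al. (2022). Zhao et al. (2026) give matching bounds, explicit in the initialization, for tail averaging at a constant step size.

We use the eigenbasis recursion of Bordelon and Pehlevan (2021) and Meterez et al. (2025b). Expanding the iterate in powers of the multiplicative noise goes back to Aguech et al. (2000) and Bach and Moulines (2013). Indexed by sets of samples, this expansion is a Hoeffding decomposition.

**SDEs and Volterra equations.** Diffusion approximations motivate both scaling rules (Li et al., 2021; Malladi et al., 2022), and they become exact in high-dimensional limits (Collins-Woodfin and Paquette, 2023). For power laws, Paquette et al. (2024) and Li et al. (2025) approximate the resulting Volterra equation by its leading terms. Our functional $U$ in Appendix A is a discrete version of the functional scaling law of Li et al. (2025). Lemma 4 shows that, with a slower clock, it controls discrete SGD for every spectrum up to the stability threshold.

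## 3 Regrouping: Algorithmic Details

We attach learning rates to samples instead of steps. A *schedule* consists of rates $\gamma_1,\dots,\gamma_N>0$ and a partition of $\{1,\dots,N\}$ into consecutive batches $I_1,\dots,I_T$. The update is

$$w_t=w_{t-1}-\sum_{i\in I_t}\gamma_i\,x_i\big(\langle x_i,w_{t-1}\rangle-y_i\big),\qquad \eta_t:=\sum_{i\in I_t}\gamma_i .$$

Ordinary mini-batch SGD is the case $\gamma_i=\eta_t/B_t$, where $B_t=|I_t|$. Two schedules are *matched* if they have the same rates $\gamma_i$. Their partitions may be unrelated. For example, halving the learning rate and doubling the batch size give matched schedules.

Matched processes give each sample the same weight, and differ only in where its gradient is evaluated. Within one batch, the mean dynamics changes each eigencoordinate of the error by a relative amount of at most $a$. This suggests a discrepancy of order $a$. The difficulty is that gradient noise feeds each discrepancy back into every eigendirection, over an unbounded number of steps.

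### 3.1 Extension to Normalized SGD

The proxy for Adam used by Meterez et al. (2025a) is

$$w_t=w_{t-1}-\hat\eta_t\,\frac{g_t}{\sqrt{\mathbb E\|g_t\|^2}}, \tag{2}$$

where $g_t$ is the mini-batch gradient and the expectation is over all randomness. Their analysis replaces $\mathbb E\|g_t\|^2$ by $\sigma^2\mathrm{Tr}(H)/B_t$. This turns (2) into SGD with the *nominal rates*

$$\bar\gamma_i=\frac{\hat\eta_t}{\sigma\sqrt{B_t\,\mathrm{Tr}(H)}},\qquad i\in I_t,$$

which Seesaw preserves. The true denominator depends on the trajectory, so equal nominal rates do not give matched schedules. Theorem 3 accounts for this dependence.

### 3.2 Achievable Speedups

Let $\tau_N=\sum_i\gamma_i$. The condition $\eta\le0.01/\mathrm{Tr}(H)$ forces at least $100\,\mathrm{Tr}(H)\,\tau_N$ steps. In contrast, if every $\gamma_i\le a/(2\lambda_{\max})$, filling batches greedily up to $\eta_t\le a/\lambda_{\max}$ takes at most $1+2\lambda_{\max}\tau_N/a$ steps. At fixed accuracy $a$, our results therefore certify a further speedup of the order of the effective rank $\mathrm{Tr}(H)/\lambda_{\max}$.

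## 4 Theoretical Analysis

**Setup and notation.** The samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ are i.i.d. Let $H=\mathbb E\,xx^\top$ have eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d>0$, and let $w^\star$ minimize the population square loss. Put

$$\xi=(y-\langle w^\star,x\rangle)x,\qquad Z=xx^\top-H.$$

Both have mean zero, and the sample gradient at $w^\star+\delta$ is $H\delta-(\xi-Z\delta)$.

The initial point $w_0$ may be random, provided it is square integrable and independent of the samples. We write $r_0=\mathbb E\|w_0-w^\star\|_H^2$. The vector $m_0$ lists the second moments of the coordinates of $w_0-w^\star$ in the eigenbasis of $H$.

Two matched schedules are run from $w_0$ on the same samples, with outputs $w$ and $w'$. Define

$$R=\mathbb E\|w-w^\star\|_H^2,\qquad R'=\mathbb E\|w'-w^\star\|_H^2,$$

which are twice the excess risks. Let $R'_s$ be the value of $R'$ when all learning rates are multiplied by $s$. Since $N$ is arbitrary, the results apply at every common batch boundary.

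### 4.1 Main Results

**Assumption 1 (Noise covariance).** There are $\sigma\ge0$ and $0<\kappa_0\le1\le\kappa$ such that, for every $\delta\in\mathbb R^d$,

$$\kappa_0(\sigma^2+\|\delta\|_H^2)H\preceq \mathrm{Cov}(\xi-Z\delta)\preceq H\delta\delta^\top H+\kappa(\sigma^2+\|\delta\|_H^2)H .$$

In the *Gaussian model*, $x\sim\mathcal N(0,H)$ and $y\mid x\sim\mathcal N(\langle w^\star,x\rangle,\sigma^2)$. There $\kappa_0=\kappa=1$, and the upper bound is an equality.

The assumption also covers $x=H^{1/2}z$ with independent label noise, where $z$ has independent standardized coordinates whose fourth moments are bounded and bounded away from one. Indeed,
$$\mathrm{Var}(\langle u,z\rangle\langle v,z\rangle)=\sum_{i<j}(u_iv_j+u_jv_i)^2+\sum_i(\mathbb Ez_i^4-1)u_i^2v_i^2$$
is then comparable to its Gaussian value.

With the first maximum taken over the batches of both schedules, define

$$a=L\max_t\eta_t,\qquad b=\big(L+\kappa\,\mathrm{Tr}(H)\big)\max_i\gamma_i .$$

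**Theorem 1 (SGD equivalence up to the stability threshold).** *Suppose that Assumption 1 holds, and let $s,\nu>0$ satisfy*
$$a+b+2s(1+sa)\le2-\nu .$$
*Then any two matched schedules obey*
$$|R-R'|\le Ca\,R'_s,\qquad \mathbb E\|w-w'\|_H^2\le Ca(a+b)\,R'_s,\qquad \max(R,R')\le CR'_s,$$
*where $C=C_\nu\,\kappa/(\kappa_0s^2)$ and $C_\nu$ depends only on $\nu$.*

A valid pair $(s,\nu)$ exists whenever $a+b<2$, and $s$ may be taken close to one when $a$ and $b$ are small. When the bias and the noise kernel decay polynomially, the first bound gives $R/R'=1+O(a)$ with no rescaling (Remark 1). The next theorem gives purely multiplicative bounds for every spectrum.

**Theorem 2 (Sharp SGD equivalence).** *Consider two matched schedules in the Gaussian model, with $a\le1/20$ and $b\le1/50$.*

*(i) There is an absolute constant $C$ such that, for all $\sigma\ge0$ and $s\in[1+a,\,1.05]$,*
$$e^{-C(s-1)}R'_s\le R\le e^{C(s-1)}R'_{1/s}.$$

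*(ii) Let $\sigma>0$. Suppose that, for each sample, its batch in the first schedule has a learning rate at least as large as its batch in the second. Then*
$$R\le\big(17(1+r_0/\sigma^2)\big)^{5a}\,R' .$$

Theorem 2 contains (1). Taking $s=1.01$ in part (i) gives the left inequality, with an absolute constant and no assumption on the risk. Applying part (ii) from the end of the shared first phase gives the right inequality, with the constant reduced from $O(c)$ to $O(c)^{5a}$. For example, at $a=0.01$ and $r_0/\sigma^2=10^6$, the factor in part (ii) is about $2.3$.

We now turn to (2), in the Gaussian model with $\sigma>0$. Take two schedules with the same nominal rates, and compute $a$ and $b$ from those rates. Let $c=1+r_0/\sigma^2$ and $\bar\tau_n=\sum_{i\le n}\bar\gamma_i$. Define

$$\chi=\max\ \frac{B}{\mathrm{Tr}(H)}\sum_j\lambda_j^2\Big[\frac{m_{0j}}{\sigma^2}e^{-\lambda_j\bar\tau_n/(2\sqrt c)}+\lambda_j\sum_{i\le n}\bar\gamma_i^2\,e^{-\lambda_j(\bar\tau_n-\bar\tau_i)/(2\sqrt c)}\Big].$$

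The maximum is over the batches of both schedules, where $B$ is the size of the batch and $n$ is the number of samples before it. Thus $\chi$ depends only on the problem, the initialization and the hyperparameters.

**Theorem 3 (Normalized SGD equivalence).** *There is an absolute constant $C$ such that, if $b\le1/50$ and $\varepsilon:=Cc(a+\chi)\le1$, then the two processes (2) satisfy*
$$s^{-3}R'_s\le R\le s^3R'_{1/s},\qquad s=1+\varepsilon .$$

Remark 2 bounds $\chi$ for Seesaw schedules. When the phases are long, variance dominance only has to be checked at the starting point.

### 4.2 Can We Do Better?

In the following examples the data are Gaussian and $\gamma_i=\gamma$. The first process has constant batch size $B$, and the second has batch size one.

**Proposition 1 (Optimality).**

1. *For each $a\le1/20$, there is a sequence of instances with $b\to0$ along which $\lim R/R'_s\ge1+a$ for every $s\in(0,1]$.*
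2. *For each $a\le1/20$ and $0<s\le1+a/2$, the ratio $R'_s/R$ is unbounded over instances with $b\le1/50$.*
3. *Let $a=B\gamma\le1/20$ and $b=(2d_1+1)\gamma\le1/50$, for integers $B\ge2$ and $d_1\ge1$. Put $\theta=ab^2/144$. There is a covariance with these values of $a$ and $b$ for which the following hold as $N\to\infty$. If $\sigma=0$, then $R/R'_s\to\infty$ for every $s\in[1-\theta,1]$. For suitable $\sigma=\sigma_N\to0$ and $r_0=1$, eventually $R/R'\ge(r_0/\sigma^2)^\theta$.*
4. *If $H=I$, $\sigma=0$, $r_0>0$ and $a+b>2$, then as $N\to\infty$ we have $R\to\infty$, while $R'_s\to0$ for all small $s$.*

Part 1 shows that the relative error in the risk must be of order $a$. Since $\mathbb E\|w-w'\|_H^2\ge(\sqrt R-\sqrt{R'})^2$, it also shows that the term $a^2$ in Theorem 1 is needed. At fixed $b$, parts 2 and 3 show that both rescalings in Theorem 2(i), and the exponent in Theorem 2(ii), must be of order $a$. In particular, the right inequality of (1) becomes false if its assumption on the risk is simply deleted.

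## 5 Discussion and Conclusions

In linear regression, the per-sample learning rates determine the risk and the predictor of SGD up to an error governed by $\eta\lambda_{\max}$. The trace of the covariance limits only the ratio $\eta/B$. A batch ramp can therefore use learning rates much larger than $1/\mathrm{Tr}(H)$.

Some questions remain open. Theorem 2 uses Gaussian fourth moments and covers a constant fraction of the stable range. The best exponent in its second part lies between order $ab^2$ and order $a$. Theorem 3 depends on the initial signal-to-noise ratio, and it concerns the proxy (2), not Adam itself.

## A Proofs for Section 4

### A.1 Preliminaries

We work in the eigenbasis, so $H=\Lambda=\mathrm{diag}(\lambda)$. The symbol $\le$ between vectors or matrices is entrywise. For a random vector $F$, write $\|F\|^2=\mathbb E\|F\|_H^2$. Set

$$\tau_n=\sum_{i\le n}\gamma_i,\qquad v_t=\sum_{i\in I_t}\gamma_i^2\le\gamma_{\max}\eta_t,\qquad K=\Lambda^2+\kappa\lambda\lambda^\top .$$

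Note that $\kappa\lambda\lambda^\top\le K\le2\kappa\lambda\lambda^\top$ and $\gamma_{\max}K\mathbf 1\le b\lambda$.

Let $\delta$ be independent of the sample, with coordinate second moments $m$. By Assumption 1, the coordinate second moments of $\xi-Z\delta$ are at most $\kappa\sigma^2\lambda+Km$. Scaling $\delta$ to infinity shows that those of $Z\delta$ are at most $Km$. Both bounds are equalities in the Gaussian model.

The error $\delta_t=w_t-w^\star$ satisfies

$$\delta_t=(I-\eta_t\Lambda)\delta_{t-1}+\sum_{i\in I_t}\gamma_i(\xi_i-Z_i\delta_{t-1}). \tag{3}$$

Its coordinate second moments therefore obey

$$m_t\le\big[(I-\eta_t\Lambda)^2+v_tK\big]m_{t-1}+\kappa\sigma^2v_t\lambda, \tag{4}$$

with equality in the Gaussian model.

**Expansion over sets of samples.** Let $M=(M_{ij})_{0\le j<i\le N+1}$ be a family of deterministic diagonal matrices. For $S=\{i_1<\dots<i_k\}\subseteq\{1,\dots,N\}$, put $i_0=0$, $i_{k+1}=N+1$, $M_{(l)}=M_{i_{l+1}i_l}$ and $\gamma_S=\prod_{i\in S}\gamma_i$. Define

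$$F_S(M)=(-1)^{k-1}\gamma_S\,M_{(k)}Z_{i_k}\cdots M_{(2)}Z_{i_2}M_{(1)}\big(\xi_{i_1}-Z_{i_1}M_{(0)}\delta_0\big),$$

$$W_S(M)=\gamma_S^2\,\lambda^\top M_{(k)}^2K\cdots M_{(2)}^2KM_{(1)}^2\big(\kappa\sigma^2\lambda+KM_{(0)}^2m_0\big).$$

For the empty set, $F_\emptyset(M)=M_{(0)}\delta_0$ and $W_\emptyset(M)=\lambda^\top M_{(0)}^2m_0$.

Let $G_{ij}$ be the product of $I-\eta_t\Lambda$ over the batches lying strictly between $j$ and $i$. Let $\mathcal S$ be the collection of sets that meet each batch at most once. The corresponding objects for the second schedule are $G'$ and $\mathcal S'$.

**Lemma 1.** *We have $w-w^\star=\sum_{S\in\mathcal S}F_S(G)$. If $S\ne S'$, then $F_S(M)$ and $F_{S'}(M')$ are orthogonal for any families $M$ and $M'$. Moreover, $\|F_S(M)\|^2\le W_S(M)$, with equality in the Gaussian model. The inequality also holds if $\xi_{i_1}$ is omitted from $F_S$.*

*Proof.* Unrolling (3) gives the expansion. If $i$ lies in exactly one of $S$ and $S'$, then one term has mean zero given $w_0$ and the other samples, and the other term does not depend on sample $i$. This gives orthogonality. The norm bounds follow by applying the second moment bounds to the samples $i_1,\dots,i_k$ in turn. ∎

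Let $\Delta_{ij}=\tau_{i-1}-\tau_j$ and $\pi(y)=-\log(1-y)/y$. By its power series, $\pi$ is increasing on $(0,1)$, and

$$1+\frac y2<\pi(y)\le1+\frac{y}{2(1-y)}.$$

**Lemma 2.** *If $a\le1/2$, then $e^{-\pi(a)\Delta_{ij}\Lambda}\le G_{ij}\le e^{2a}e^{-\Delta_{ij}\Lambda}$.*

*Proof.* For $0\le y\le a$ we have $e^{-\pi(a)y}\le1-y\le e^{-y}$. The batches in $G_{ij}$ cover all indices between $j$ and $i$, except those in the batches of $i$ and $j$. Their total learning rate thus lies in $[\Delta_{ij}-2a/L,\ \Delta_{ij}]$. ∎

Write $W_S(p)$ for $W_S(M)$ with $M_{ij}=e^{-p\Delta_{ij}\Lambda}$, and define

$$Q(p,g)=\sum_{S\subseteq\{1,\dots,N\}}g^{|S|}W_S(p).$$

This function does not depend on the partition, and it increases with $g$. It is a nonnegative combination of exponentials of linear functions of $(p,\log g)$. By Hölder's inequality, it is log-convex in those variables.

The next lemma controls the sets that meet some batch twice. Let $S^\circ\in\mathcal S$ be obtained from $S$ by keeping only its smallest element in each batch.

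**Lemma 3.** *Suppose that $M_{ij}^2\le I$ and $M_{li}^2\le\mu M_{lj}^2$ whenever $j<i<l$ and $i,j$ share a batch. Then, for $S_0\in\mathcal S$ and $g>0$,*
$$\sum_{S:\,S^\circ=S_0}g^{|S|}W_S(M)\le g^{|S_0|}W_{S_0}(M)\,e^{2g\mu ab|S_0|}.$$
*The hypothesis holds for $M=G$ with $\mu=1$, and for $M_{ij}=e^{-p\Delta_{ij}\Lambda}$, $p\ge0$, with $\mu=e^{2pa}$.*

*Proof.* Put $\rho=2L^2+\kappa\|\lambda\|_2^2\le2L(L+\kappa\mathrm{Tr}(H))$. Expanding the products gives $K^2\le\rho K$ and $K\lambda\le\rho\lambda$.

Let $j<i$ be consecutive elements of $S$ in one batch, and let $l$ be the next element of $S\cup\{N+1\}$. In $W_S$, the factor $\gamma_i^2M_{li}^2KM_{ij}^2$ acts on a vector of the form $\alpha\lambda+Km$ with $\alpha\ge0$ and $m\ge0$. Hence

$$W_S(M)\le\mu\rho\gamma_i^2\,W_{S\setminus\{i\}}(M).$$

Delete the elements of $S\setminus S_0$ one at a time, and then sum over $S$. This bounds the left side of the lemma by $g^{|S_0|}W_{S_0}(M)\prod_i(1+g\mu\rho\gamma_i^2)$, where $i$ ranges over the samples in the batches met by $S_0$. Each batch has $\rho v_t\le2ab$, which gives the bound.

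For the last sentence, when $i$ and $j$ share a batch we have $G_{ij}=I$, $G_{li}=G_{lj}$ and $\Delta_{lj}-\Delta_{li}\le a/L$. ∎

**The first two orders.** For $q>0$, let $\phi_q(u)=\lambda^\top e^{-2qu\Lambda}m_0$ and $\psi_q(u)=\lambda^\top e^{-2qu\Lambda}\lambda$. Define

$$U(q)=\phi_q(\tau_N)+\kappa\sum_i\gamma_i^2\,\psi_q(\tau_N-\tau_i)\big(\sigma^2+\phi_q(\tau_{i-1})\big).$$

Since $K\ge\kappa\lambda\lambda^\top$, we have $U(q)\le\sum_{|S|\le1}W_S(q)$. The main estimate says that these terms control all higher orders, once the clock is slowed.

**Lemma 4.** *Let $q,\nu\in(0,2]$, $0<g\le3$ and $b\le2$. Take any partition with $\eta_tL\le2$. Let $A_t=D_t+gv_tK$, where $D_t\ge0$ is diagonal, and suppose that*
$$(A_t\mathbf 1)_j\le e^{-(2q+\nu)\eta_t\lambda_j}\quad\text{for all }t,j .$$
*If $z_0=m_0$ and $z_t=A_tz_{t-1}+g\kappa\sigma^2v_t\lambda$, then $\langle\lambda,z_T\rangle\le C\nu^{-2}U(q)$ for an absolute constant $C$.*

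*Proof.* **Kernel bound.** Fix $t$ and put $h=\eta_{t+1}+\dots+\eta_T$. We first show that

$$\lambda^\top A_T\cdots A_{t+1}\lambda\le C\nu^{-2}\psi_q(h). \tag{5}$$

The left side is a sum over index paths $(l_t,\dots,l_T)$ with weights $\lambda_{l_t}\lambda_{l_T}\prod_{u>t}A_u(l_u,l_{u-1})$. Group the paths by their largest index $j$, which is the slowest direction that they visit.

Fix $j$, and let $\tilde A_u$ be the restriction of $e^{2q\eta_u\lambda_j}A_u$ to the indices $1,\dots,j$. This matrix is symmetric and nonnegative. Since $\lambda_l\ge\lambda_j$ for $l\le j$, its $l$-th row sum is at most

$$e^{-\nu\eta_u\lambda_l}\le1-\nu\eta_u\lambda_l/5,$$

where we used $\nu\eta_u\lambda_l\le4$. Let $y_t=(\lambda_1,\dots,\lambda_j)^\top$ and $y_u=\tilde A_uy_{u-1}$. Then $\langle\mathbf 1,y_u\rangle\le\langle\mathbf 1,y_{u-1}\rangle-\frac\nu5\eta_u\langle\lambda,y_{u-1}\rangle$, and telescoping gives

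$$\sum_{u>t}\eta_u\langle\lambda,y_{u-1}\rangle\le5\,\mathrm{Tr}(H)/\nu .$$

Weight the paths in group $j$ using $\tilde A$, and cut each at its first and last visits to $j$. For $l<j$ we have $\tilde A_u(j,l)\le3e^8\kappa\gamma_{\max}\eta_u\lambda_j\lambda_l$. Summed over the time of the first visit, the initial pieces therefore weigh at most

$$\lambda_j+3e^8\kappa\gamma_{\max}\lambda_j\sum_{u>t}\eta_u\langle\lambda,y_{u-1}\rangle\le\lambda_j(1+15e^8b/\nu)\le C\lambda_j/\nu .$$

By symmetry of the matrices, the same argument in reversed time bounds the final pieces. For fixed visit times, the middle pieces sum to an entry of a product of substochastic matrices, which is at most one.

Returning to the original weights, group $j$ contributes at most $C\nu^{-2}\lambda_j^2e^{-2qh\lambda_j}$. Summing over $j$ proves (5).

**Conclusion.** Subtracting $D_t\cdots D_1m_0$ from $z_t$ and unrolling gives

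$$z_T=D_T\cdots D_1m_0+g\sum_tv_t\,A_T\cdots A_{t+1}\big(\kappa\sigma^2\lambda+KD_{t-1}\cdots D_1m_0\big).$$

Let $h_t=\eta_1+\dots+\eta_t$. Using $D_t\le e^{-2q\eta_t\Lambda}$, $K\le2\kappa\lambda\lambda^\top$ and (5), we get

$$\langle\lambda,z_T\rangle\le\phi_q(\tau_N)+C\nu^{-2}\kappa\sum_tv_t\,\psi_q(\tau_N-h_t)\big(\sigma^2+\phi_q(h_{t-1})\big).$$

For $i\in I_t$, both $\tau_{i-1}$ and $\tau_i$ lie in $[h_{t-1},h_t]$. Moving the argument of $\phi_q$ or $\psi_q$ by at most $\eta_t$ changes its value by a factor of at most $e^8$. The right side is thus at most $C\nu^{-2}U(q)$. ∎

Now take singleton batches and $D_i=e^{-2p\gamma_i\Lambda}$, so that $\langle\lambda,z_N\rangle=Q(p,g)$. Since $e^{-2px}\le1-2px+2p^2x^2$ for $p,x\ge0$, Lemma 4 gives, for parameters in its range,

$$2p-2p^2L\gamma_{\max}-gb\ge2q+\nu\quad\Longrightarrow\quad Q(p,g)\le C\nu^{-2}U(q). \tag{6}$$

**Lemma 5.** *In the Gaussian model with $a\le1$, let $R^{(k)}=\sum_{S\in\mathcal S,\,|S|=k}W_S(G)$ and $V=\sum_i\gamma_i^2\,\lambda^\top G_{N+1,i}^2\lambda$. Then $V\le b$, $R\ge\sigma^2V$, $R^{(0)}\le r_0$, and*
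$$R^{(k)}\le V(2b)^{k-1}(\sigma^2+2r_0)\qquad(k\ge1).$$
*In particular, if $b<1/2$, then $R\le r_0+b(\sigma^2+2r_0)/(1-2b)$.*

*Proof.* Telescoping gives $\sum_t\eta_t\lambda_j\prod_{u>t}(1-\eta_u\lambda_j)\le1$, so $V\le\gamma_{\max}\mathrm{Tr}(H)\le b$. The bounds $R^{(0)}\le r_0$ and $R\ge R^{(1)}\ge\sigma^2V$ follow from the definitions.

Let $R_t^{(k)}$ denote $R^{(k)}$ for the run stopped after batch $t$. Summing over the largest element of $S$ and using $K\le2\lambda\lambda^\top$ gives

$$R^{(k)}\le V\Big(\sigma^2\mathbf 1_{k=1}+2\max_{t<T}R_t^{(k-1)}\Big).$$

Induction on $k$, for all horizons at once, finishes the proof. ∎

### A.2 Proofs of Main Statements

**Proof of Theorem 1.** Put $q=s(1+sa)\le1$ and $U=U(q)$. Since $a+2s\le2$, we have $sa\le1/2$. In this proof, $C$ depends only on $\nu$.

*Lower bound.* Apply Lemmas 1 and 2 to the second schedule with rates $s\gamma_i$, noting that $s\,\pi(sa)\le q$. Keep only the sets with $|S|\le1$, and use the lower bound in Assumption 1. This gives

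$$R'_s\ge\frac{\kappa_0s^2}{\kappa}\,U. \tag{7}$$

It remains to prove the three bounds with $U$ in place of $R'_s$.

*Upper bound.* The $j$-th row sum of the matrix in (4) is at most

$$1-(2-a-b)\eta_t\lambda_j\le e^{-(2q+\nu)\eta_t\lambda_j}.$$

Lemma 4 gives $R,R'\le CU$. Since $\|w-w'\|^2\le2R+2R'$, this proves the theorem when $a\ge\nu/200$.

*Comparison.* Now let $a<\nu/200$ and put $\varepsilon=\nu/16$. Since $L\gamma_{\max}\le a$ and $b\le2$,

$$2(1-\varepsilon)-2L\gamma_{\max}-(1+\varepsilon)b\ge(2-a-b)-a-4\varepsilon\ge2q+\nu/2 .$$

So (6) gives $Q(1-\varepsilon,1+\varepsilon)\le CU$. Define $\omega_S=e^{4a(|S|+1)}W_S(1-\varepsilon)$. As $e^{9a}\le1+0.8\varepsilon$, we obtain

$$\sum_S(|S|+1)^2e^{5a|S|}\,\omega_S\le C\,Q(1-\varepsilon,1+\varepsilon)\le CU. \tag{8}$$

By Lemmas 1 and 2, both $\|F_S(G)\|^2$ and $\|F_S(G')\|^2$ are at most $\omega_S$.

Put $x=\Delta_{ij}\lambda_l$. The $l$-th entries of $G_{ij}$ and $G'_{ij}$ both lie in $[e^{-(1+a)x},e^{2a-x}]$, so they differ by at most

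$$a(2+x)e^{2a-x}\le Ca\,e^{2a}e^{-(1-\varepsilon)x}.$$

The term $F_S$ is linear in each of $M_{(1)},\dots,M_{(k)}$ and affine in $M_{(0)}$. Replace the factors of $G$ by those of $G'$ one at a time, and apply Lemma 1 to each difference. This yields

$$\|F_S(G)-F_S(G')\|\le Ca(|S|+1)\sqrt{\omega_S}. \tag{9}$$

Next apply Lemma 3 with $g=e^{4a}$ and $\mu=e^{2a}$, so that $2g\mu\le2.5$. Using $e^y-1\le ye^y$, $b\le2$ and (8),

$$\sum_{S\notin\mathcal S}\omega_S\le\sum_{S\in\mathcal S}\big(e^{2.5ab|S|}-1\big)\omega_S\le Cab\,U. \tag{10}$$

The same bound holds for $\mathcal S'$.

By orthogonality, each of $R$, $R'$ and $\|w-w'\|^2$ is a sum over sets $S$. Use (9) on $\mathcal S\cap\mathcal S'$, and (10) on the remaining sets. Together with (8), this gives

$$\|w-w'\|^2\le Ca^2\sum_S(|S|+1)^2\omega_S+Cab\,U\le Ca(a+b)U,$$

$$|R-R'|\le Ca\sum_S(|S|+1)\omega_S+Cab\,U\le Ca\,U. \qquad∎$$

**Remark 1.** If $a\le1/2$, the argument for (7) also gives $R'\ge(\kappa_0/\kappa)U(3/2)$. Suppose that $\phi_q\le A\phi_{3/2}$ and $\psi_q\le A\psi_{3/2}$ on $[0,\tau_N]$. This holds with a constant $A$ when both functions decay polynomially. Then $U(q)\le A^2U(3/2)$, so $R'$ can replace $R'_s$ in Theorem 1, at the cost of a factor $A^2$.

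**Proof of Theorem 2(i).** The idea is to bound both risks by nearby values of $Q$. Log-convexity then turns the constant in (6) into a small power of that constant.

Put $p_0=\pi(a)$ and $g_0=e^{-3ab}$. Since $2e^{2p_0a}=2(1-a)^{-2}\le3$, Lemmas 1–3 give

$$R\ge\sum_{S\in\mathcal S}W_S(p_0)\ge Q(p_0,g_0).$$

Lemmas 1 and 2, applied with rates $s\gamma_i$, give

$$R'_s\le e^{4sa}Q(s,g_1),\qquad g_1=s^2e^{4sa}.$$

Let $u=s-p_0$. Since $1\le p_0\le1+0.53a$, we have $0.47a\le u\le s-1\le1/20$. It follows that

$$\log(g_1/g_0)\le2(s-1)+4.26a\le2u+5.4a\le14u .$$

Set $p_*=p_0+1/20$, $g_*=g_0e^{0.7}$ and $\theta=20u\in(0,1]$. Monotonicity and log-convexity give

$$Q(s,g_1)\le Q(p_0+u,\,g_0e^{14u})\le Q(p_0,g_0)^{1-\theta}\,Q(p_*,g_*)^\theta .$$

Now $L\gamma_{\max}\le b/2$, $p_*^2\le1.17$ and $g_*\le2.02$. Therefore

$$2p_*-2p_*^2L\gamma_{\max}-g_*b\ge2p_0+0.1-3.19b\ge2p_0+0.03 .$$

By (6), $Q(p_*,g_*)\le CU(p_0)\le C'Q(p_0,g_0)$ for an absolute constant $C'\ge1$. Hence

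$$R'_s\le e^{4sa}(C')^{20u}R\le e^{C(s-1)}R .$$

For the other inequality, apply this one to the rates $\gamma_i/s$, with the two schedules exchanged. ∎

**Proof of Theorem 2(ii).** Let $\eta(l)$ be the learning rate of the batch containing sample $l$, and define

$$\hat G_{ij}=\exp\Big(-\Lambda\sum_{j<l<i}\gamma_l\,\pi(\eta(l)\Lambda)\Big).$$

Each complete batch contributes exactly $I-\eta_t\Lambda$ to $\hat G_{ij}$, and at most two batches are incomplete. So $\hat G\le G\le(1-a)^{-2}\hat G$, and likewise for the second schedule. Since $\pi$ is increasing, the hypothesis gives $\hat G\le\hat G'$. Thus $G\le(1-a)^{-2}G'$.

Let $g=(1-a)^{-4}\le e^{4.2a}\le1.25$. Lemma 3, applied to the second schedule with $\mu=1$, gives

$$R\le\sum_Sg^{|S|+1}W_S(G')\le\sum_{k\ge0}e^{5a(k+1)}R'^{(k)} .$$

By Lemma 5,

$$\sum_{k\ge0}e^{k+1}\frac{R'^{(k)}}{R'}\le e+\frac{e^2(1+2r_0/\sigma^2)}{1-2eb}\le17(1+r_0/\sigma^2).$$

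The weights $R'^{(k)}/R'$ sum to one and $x\mapsto x^{5a}$ is concave, so Jensen's inequality finishes the proof. ∎

**Proof of Proposition 1.** We use (4), which is an equality here. The horizon $N$ is always a multiple of $B$.

*Part 1.* Take $d=1$, $H=1$, $\sigma=1$, $w_0=w^\star$, $B=N$ and $\gamma=a/N$. Then $R=a\gamma$. As $N\to\infty$, we have $R'_s/\gamma\to s(1-e^{-2sa})/2$, which increases with $s$. For $s\le1$, the limit of $R/R'_s$ is therefore at least

$$\frac{2a}{1-e^{-2a}}=a+a\coth a\ge1+a .$$

*Part 2.* Take $d=1$, $H=1$, $\sigma=0$, $r_0=1$ and $\gamma=a/B$. Over $B$ samples, $R$ is multiplied by $(1-a)^2+2a^2/B$, and $R'_s$ is multiplied by $(1-2s\gamma+3s^2\gamma^2)^B$. As $B\to\infty$, these factors tend to $e^{-2a\pi(a)}$ and $e^{-2as}$. Since $s<\pi(a)$, the second is larger for large $B$. Fix such a $B$ and let $N\to\infty$.

*Part 3.* Take $H=\mathrm{diag}(I_{d_1},\,\varepsilon I_{d_1/\varepsilon})$, where $1/\varepsilon$ is a large integer. Then $\mathrm{Tr}(H)=2d_1$, so $a$ and $b$ have the stated values. Put $f=\gamma d_1\ge b/3$, and first take $\sigma=0$ and $r_0=1$.

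A step with learning rate $\eta$ multiplies the vector of the two block risks by the entrywise positive matrix

$$I-\eta\begin{pmatrix}2-\eta-\gamma-f&-f\\-f\varepsilon&(2-f)\varepsilon-(\eta+\gamma)\varepsilon^2\end{pmatrix}.$$

Its top eigenvalue is $1-\eta\varepsilon\big(2-f-\frac{f^2}{2-\eta-\gamma-f}+O(\varepsilon)\big)$. By the Perron–Frobenius theorem, up to factors independent of $N$,

$$R\asymp e^{-\varepsilon(\rho+O(\varepsilon))\tau_N},\qquad R'_s\asymp e^{-\varepsilon(\rho'_s+O(\varepsilon))\tau_N},$$

where

$$\rho=2-f-\frac{f^2}{2-a-\gamma-f},\qquad \rho'_s=s\Big(2-sf-\frac{s^2f^2}{2-2s\gamma-sf}\Big).$$

We have $\rho'_1-\rho>f^2(a-\gamma)/4\ge ab^2/72$ and $0<\rho'_1<2$. Hence $\rho<(1-\theta)\rho'_1$. Also $\rho'_s\ge s\rho'_1$ for $s\le1$. Fixing a small enough $\varepsilon$ proves the first claim.

For the second claim, let $\sigma_N^2$ be the noiseless value of $R'$ at horizon $N$. The risk is linear in $(m_0,\sigma^2)$, so Lemma 5 gives

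$$R'\le\sigma_N^2+\frac{b\,\sigma_N^2}{1-2b}\le2\sigma_N^2 .$$

Noise only increases $R$. So $R\gtrsim(\sigma_N^2)^{1-\theta'}$ for some $\theta'>\theta$, and the claim follows.

*Part 4.* For $H=I$, each step multiplies $R$ by $1-a(2-a-b)>1$. Each step multiplies $R'_s$ by $1-s\gamma(2-s\gamma-sb)$, which is less than one for small $s$. ∎

## B Normalized SGD Analysis

**Proof of Theorem 3.** All constants in $O(\cdot)$ are absolute and independent of the constant $C$ in the statement. Taking $C$ large makes $a+\chi$ as small as needed.

*The denominator.* Run either schedule with its learning rates multiplied by some $\mu\in[1/2,2]$. Let $r_t=\langle\lambda,m_t\rangle$. The Gaussian covariance formula gives

$$\mathbb E\|g_t\|_2^2=\frac{\sigma^2\mathrm{Tr}(H)}{B_t}\Big(1+\frac{r_{t-1}}{\sigma^2}+\chi_t\Big),\qquad \chi_t=\frac{(B_t+1)\sum_j\lambda_j^2m_{t-1,j}}{\sigma^2\,\mathrm{Tr}(H)} .$$

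The process is therefore SGD with the deterministic rates

$$\gamma_i=\mu\bar\gamma_i\,\big(1+r_{t-1}/\sigma^2+\chi_t\big)^{-1/2}\le2\bar\gamma_i,\qquad i\in I_t. \tag{11}$$

Lemma 5, with $2b\le1/25$ in place of $b$, gives $1+r_t/\sigma^2\le1.1c$ for all $t$.

Write (4) as $m_t=D_tm_{t-1}+v_t(\sigma^2+r_{t-1})\lambda$, where $D_t=(I-\eta_t\Lambda)^2+v_t\Lambda^2$. Since $v_t\le\eta_t^2$, the $j$-th entry of $D_t$ is $e^{-2\eta_t\lambda_j(1+O(a))}$. By (11),

$$\gamma_i^2(\sigma^2+r_{t-1})=\mu^2\sigma^2\bar\gamma_i^2\,\zeta_i,\qquad \zeta_i\in[(1+\chi_t)^{-1},1].$$

At a batch boundary after $n$ samples, the $j$-th second moment is thus

$$m_{0j}\,e^{-2\lambda_j\tau_n(1+O(a))}+\mu^2\sigma^2\lambda_j\sum_{i\le n}\bar\gamma_i^2\zeta_i\,e^{O(a)}e^{-2\lambda_j(\tau_n-\tau_i)(1+O(a))}. \tag{12}$$

The factor $e^{O(a)}$ accounts for the remainder of the batch containing $i$.

Suppose that $\chi_u\le1$ for all $u<t$. Then (11) gives $\gamma_i\ge\bar\gamma_i/(3\sqrt c)$ on those batches. Substituting into (12) and using $2(1+O(a))\ge3/2$ gives $\chi_t\le16\chi\le1$. By induction, $\chi_t\le16\chi$ for every $t$.

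*The clocks.* Let $\mu\in\{1,1/s\}$. Run one schedule with multiplier $\mu$ and call it *slow*. Run the other with multiplier $s\mu$ and call it *fast*. Unmarked quantities refer to the slow run, and a superscript $\mathrm f$ refers to the fast run.

Let $C_1a$ bound the relative errors in the exponents of (12), and put $p=1+C_1a$. For every $n$, define

$$X(n)=\phi_p(\tau_n),\qquad Y(n)=\mu^2\sigma^2\sum_{i\le n}\bar\gamma_i^2\,\psi_p(\tau_n-\tau_i).$$

At a boundary $n$ of the slow run, (12) gives

$$r\ge e^{-O(a+\chi)}\big(X(n)+Y(n)\big),\qquad\text{and hence}\qquad Y(n)\le2c\sigma^2 . \tag{13}$$

We prove by induction on $i$ that $\gamma_i^{\mathrm f}\ge(1+3C_1a)\gamma_i$. If this holds up to a boundary $n$ of the fast run, then (12) and $(1-C_1a)(1+3C_1a)\ge p$ give

$$r^{\mathrm f}\le e^{O(a)}\big(X(n)+s^2Y(n)\big). \tag{14}$$

Fix $i$. Let $n$ and $n^{\mathrm f}$ be the numbers of samples before its batch in the slow and fast runs. The samples between these two boundaries lie in a single batch of one of the schedules. So the slow clock moves by at most $a/L$ between them, and those samples add at most $ab\sigma^2$ to $Y$. Thus

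$$X(n^{\mathrm f})\le e^{O(a)}X(n),\qquad Y(n^{\mathrm f})\le e^{O(a)}Y(n)+a\sigma^2 .$$

Since $n^{\mathrm f}<i$, the induction hypothesis gives (14) at $n^{\mathrm f}$. Combine it with (11) and (13), and evaluate $X$ and $Y$ at $n$. Using $s\le2$, we get

$$\Big(\frac{\gamma_i^{\mathrm f}}{\gamma_i}\Big)^2\ge e^{-O(a+\chi)}\,\frac{s^2(\sigma^2+X+Y)}{\sigma^2+X+s^2Y}\ge e^{-O(a+\chi)}\Big(1+\frac{s^2-1}{1+8c}\Big).$$

The last bracket is at least $1+\frac29C(a+\chi)\ge e^{C(a+\chi)/9}$. For large $C$, the right side exceeds $(1+3C_1a)^2$, which completes the induction.

Finally, (13) and (14) at $n=N$ give $r^{\mathrm f}\le e^{O(a+\chi)}s^2r\le s^3r$. Taking $\mu=1$ with the first schedule slow gives $R'_s\le s^3R$. Taking $\mu=1/s$ with the second schedule slow gives $R\le s^3R'_{1/s}$. ∎

**Remark 2 (Seesaw schedules).** Suppose that $\bar\gamma_i$ is constant within each phase and falls by a factor of at most $\alpha$ between phases. Suppose also that the nominal rates in each phase sum to at least $\ell$, and that $a,b\le1$. Let $B_0$ be the largest batch size in the first phase. Then

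$$\chi\lesssim_{c,\alpha}\ a+\frac{B_{\max}}{\ell\,\mathrm{Tr}(H)}+\frac{B_0\,\mathbb E\|H(w_0-w^\star)\|_2^2}{\sigma^2\,\mathrm{Tr}(H)} .$$

To see this, put $\beta=1/(2\sqrt c)$. For $h\ge0$, comparison with an integral gives

$$\sum_{i\le n:\ \bar\tau_n-\bar\tau_i\ge h}\bar\gamma_i\,e^{-\beta\lambda_j(\bar\tau_n-\bar\tau_i)}\lesssim\frac{e^{-\beta\lambda_jh}}{\beta\lambda_j}.$$

Samples in the current and previous phases have $B\bar\gamma_iL\le\alpha a$, so they contribute $O(\alpha a/\beta)$ to $\chi$. For older samples, and for the initial error after the first phase, at least time $\ell$ has passed. The bound $\lambda e^{-\beta\lambda\ell}\le1/(\beta\ell)$ then gives the second term. The initial error during the first phase gives the third.
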